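# Do-Calculus Formulas Approach the Efficiency Bound at Almost Every Discrete Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how good the best formula for identifying a causal effect can be when every formula is available. We assume a known causal graph with hidden variables, observed variables with finitely many values, and a positive distribution. Formulas may use only products, quotients and sums over a variable. For every graph and every identifiable effect, we construct one sequence of formulas whose asymptotic variances converge to the semiparametric efficiency bound outside an explicit null set. The sequence depends on neither the distribution nor the state spaces. Its $m$th member takes $O(m)$ operations when subformulas are reused, and the convergence is geometric. We also show that the exceptional set can be removed for all identifiable queries, observational margins included, exactly when the graph has no Verma constraint. In a four-variable example, there is a distribution at which every formula has at least twice the efficient variance.

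## 1 Introduction

In many fields the effect of an exposure $X$ on an outcome $Y$ has to be learned without an experiment, from data in which some common causes are not recorded. Given a causal graph, the do-calculus turns $p(y\mid \mathrm{do}(x))$ into an *identification formula*, an expression in the observational distribution $p$. The calculus is complete for identification: every identifiable effect has a formula built from $p$ by products, quotients and sums over variables [10, 17].

An effect usually has many formulas, and their estimators can have very different variances. Malek and Chiappa [12] treat a finite list of formulas as the arms of a bandit and learn which arm has the lowest cost-adjusted asymptotic variance. Their method is only as good as its list. In this work we remove the list and ask whether identification formulas can match the best of all regular estimators.

Earlier work on choosing a formula has concentrated on covariate adjustment [9, 16]. Without hidden variables the g-formula is efficient, and Guo, Perković and Rotnitzky [7] determined which variables it needs. With hidden variables, research has turned to influence functions. Bhattacharya, Nabi and Shpitser [1] obtain efficient ones for a class of effects in mb-shielded graphs. Phung and Shpitser [14] describe all influence functions under ordinary independence constraints. Nabi, Guo and Liu [13] treat Verma constraints, which are independences that hold only after reweighting. Wei [20] derives the efficient influence function in finite-state nested Markov models, where maximum likelihood is also available [6].

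These methods reduce variance by projecting, or by combining estimators with fitted real coefficients. An identification formula cannot add two expressions or choose a real coefficient, so they leave our question open.

We make three contributions, all for finite state spaces and positive distributions. First, in Section 3 we show that, in a connected graph and at generic distributions, formulas can simulate addition with linear overhead. Second, in Section 4 we use this to build a single sequence of formulas that approaches the efficiency bound at every generic distribution, in any graph. Third, we show that the restriction to generic distributions can be dropped for all queries if and only if the graph has no Verma constraint. Section 5 computes the resulting gap in an example.

## 2 Efficient Estimation as an Identification Problem

**Problem Setting.** Let $\mathcal G$ be an acyclic directed mixed graph on a vertex set $V$. Each bidirected edge stands for a hidden common parent with unrestricted state space. Vertex $i$ takes values in a finite set $\mathcal X_i$ with $|\mathcal X_i|\ge2$. Let $\mathcal M$ be the set of positive distributions of $V$ generated by such causal models.

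We fix disjoint sets $X,Y\subseteq V$ for which $p(y\mid\mathrm{do}(x))$ is identifiable. We allow $X=\emptyset$. The target is a contrast
$$\tau=\sum_{x,y}\lambda(x,y)\,p(y\mid \mathrm{do}(x)).$$

**Formulas.** Each variable in a formula ranges over the values of one vertex. Several variables may belong to the same vertex, as $x$ and $x'$ do in the front-door formula.

**Definition 1.** *A* formula *is an expression built from the joint table $p(v)$ by products, quotients and sums over a variable. Variables of the same vertex may be renamed or identified. The* size *of a formula is its number of operations when subformulas can be reused. An* identification formula *is a formula $F(x,y)$ that equals $p(y\mid\mathrm{do}(x))$ for all state spaces and all causal models with positive $p$.*

A formula is positive, contains no numerical coefficients, and names no particular value of a vertex. The identification algorithm [10, 17] provides an identification formula $F_0$, once any superfluous free variables are averaged against $p$.

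**Asymptotic Variance.** Fix a positive distribution $P$ with table $p$, and write $\langle f,g\rangle=\mathbb E_P[fg]$. For a smooth functional $f$, let $\nabla f$ be the mean-zero function that satisfies
$$\langle\nabla f,h\rangle=\frac{d}{d\epsilon}f\big((1+\epsilon h)p\big)\Big|_{\epsilon=0}\qquad\text{for all mean-zero } h .$$
By the delta method, the plug-in estimator of $\tau$ based on $F$ has influence function $\phi_F=\sum_{x,y}\lambda(x,y)\nabla F(x,y)$. Its asymptotic variance is $\sigma_F^2=\|\phi_F\|^2$.

**Constraints.** For $R\subseteq V$, let $R^+=R\cup\mathrm{pa}(R)$, and let $H(R)$ be the set of vertices of $R$ with no child in $R$. The *districts* of $R$ are its components under the bidirected edges inside $R$.

Fix a topological order. A *route* starts from $(R,Q)=(V,p)$ and repeatedly applies one of two steps:

* Delete a vertex $i\in H(R)$, and replace $Q$ by $\sum_{v_i}Q$.
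* Replace $R$ by a district $D\ne R$, and replace $Q$ by $\prod_{i\in D}Q_{\le i}/Q_{<i}$. Here $Q_{\le i}$ is $Q$ summed over the vertices of $R$ after $i$, and $Q_{<i}=\sum_{v_i}Q_{\le i}$.

A set at which a route ends is *reachable*. A reachable set with exactly one district is *intrinsic*. The formula $Q_\pi$ produced by a route $\pi$ ending at $R$ sums to one over $v_R$, for every positive distribution $p$.

In a causal model, $Q_\pi$ is the distribution of $R$ under intervention on $V\setminus R$ [18]. Hence any two routes $\pi,\pi'$ ending at $R$, possibly equal, satisfy
$$N(v,v'):=\frac{Q_\pi(v)}{Q_{\pi'}(v_{R^+},v'_{V\setminus R^+})}=1. \tag{1}$$
These identities follow from the do-calculus [10]. We list their left-hand sides as $N_\ell(u)$, where $u=(v,v')$ and $\ell$ runs over a finite set. Their positive solutions form the *nested Markov model* $\mathcal N$ [6]. On $\mathcal N$ we write $Q_R$ for $Q_\pi$.

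The *ordinary Markov model* $\mathcal O\supseteq\mathcal N$ consists of the positive distributions that satisfy the conditional independences given by m-separation [15]. The graph *has a Verma constraint* if $\mathcal N\ne\mathcal O$ for some state spaces.

We use three published facts. For $H\subseteq S\subseteq V$, let
$$d(H,S)=\prod_{i\in H}(|\mathcal X_i|-1)\prod_{i\in S\setminus H}|\mathcal X_i| .$$

* **(F1)** [6] The model $\mathcal N$ is a smooth manifold, diffeomorphic through a polynomial parameterization to an open subset of a Euclidean space. Its dimension is $\sum_D d(H(D),D^+)$, summed over intrinsic sets $D$.
* **(F2)** [5] The same holds for $\mathcal O$, with dimension $\sum_A d(H(A),D_A^+)$. The sum is over nonempty ancestral sets $A$ for which $H(A)$ lies in a single district $D_A$ of $A$.
* **(F3)** [4] The model $\mathcal M\subseteq\mathcal N$ has full dimension: it contains a nonempty relatively open subset of $\mathcal N$.

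**Efficiency Bound.** Let $T$ be the space of scores of $\mathcal N$ at $P\in\mathcal N$, and let $T^\perp$ be its orthogonal complement among mean-zero functions. Let $\phi_*$ be the projection of $\phi_{F_0}$ onto $T$. The efficiency bound is $\sigma_*^2=\|\phi_*\|^2$.

No regular estimator has smaller asymptotic variance, and the influence functions of regular asymptotically linear estimators lie in $\phi_*+T^\perp$ [19]. In the relative interior of $\mathcal M$, this is also the bound for $\mathcal M$.

Formulas are rational in $p$. By (F1) and (F3), every identification formula $F$ therefore agrees with $F_0$ on all of $\mathcal N$. Thus $\phi_F-\phi_*\in T^\perp$ and
$$\sigma_F^2=\sigma_*^2+\|\phi_F-\phi_*\|^2. \tag{2}$$

**Generic Distributions.** Fix a root vertex in each connected component of $\mathcal G$.

**Definition 2.** *A distribution $P\in\mathcal N$ is* generic *if no root has two equally likely values, and no two-way table $p(v_i,v_j)$ of adjacent vertices has a vanishing $2\times2$ minor.*

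Each condition excludes the zeros of a polynomial. None of these polynomials vanishes on all of $\mathcal N$, because a single vertex or an adjacent pair can have any positive law. By (F1), the generic distributions form an open subset of $\mathcal N$ whose complement is null.

## 3 Tools for Correcting an Identification Formula

We will multiply $F_0$ by weighted averages of the ratios $N_\ell$. This preserves its value on the model and changes its gradient. We first show that these ratios supply every possible correction, and then that formulas can compute the required weights.

### 3.1 Gradients of the Constraints

The following lemma is a linearized form of the parameterization in [6]. See [20] for a study of this geometry.

**Lemma 1.** *For $P\in\mathcal N$ and mean-zero $h$, the following are equivalent.*

*(a) $h\in T$.*

*(b) $\langle\nabla N_\ell(u),h\rangle=0$ for all $\ell$ and $u$.*

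*(c) There are functions $h_R(v_{R^+})$, indexed by reachable sets, with $h_V=h$, $h_\emptyset=0$ and*
$$h_R=\sum_{D\text{ district of }R}h_D,\qquad h_{R\setminus i}=\sum_{v_i}\frac{Q_R}{Q_{R\setminus i}}\,h_R\quad\text{for } i\in H(R). \tag{3}$$

*In particular, the gradients $\nabla N_\ell(u)$ span $T^\perp$.*

*Proof.* Differentiating (1) shows that (a) implies (b). Under (b), the derivative of $\log Q_\pi$ along $h$ depends only on the end set $R$ and on $v_{R^+}$. Call it $h_R$. Differentiating the two steps of a route gives (3), so (b) implies (c).

It remains to show that the families in (c) form a space of dimension at most $\dim T$. Choose a reference value for each vertex. Suppose that, for every intrinsic $D$, the function $h_D$ vanishes whenever no vertex of $H(D)$ takes its reference value. By (F1), these are $\dim T$ linear conditions.

We show that they force $h_R=0$, by induction on $|R|$. If $R$ has several districts, this follows from the first equation in (3). Otherwise $R$ is intrinsic, and $\sum_{v_i}Q_Rh_R=0$ for each $i\in H(R)$. A second induction, on the number of vertices of $H(R)$ at their reference values, gives $h_R=0$. ∎

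Let $q_\ell(u)$ be the denominator in (1), normalized to sum to one over $u$. The numerator and denominator in (1) have the same sum over $u$, so $\sum_uq_\ell N_\ell=1$ for every positive distribution. Differentiating at $P\in\mathcal N$ gives
$$\sum_uq_\ell(u)\,\nabla N_\ell(u)=0. \tag{4}$$

### 3.2 Approximable Functions

In the rest of this section, $\mathcal G$ is connected and has at least two vertices. Constants in size bounds depend only on the graph and the query. Constants in error bounds may depend on the state spaces, and are uniform on compact sets of generic distributions.

**Definition 3.** *A function $f(u;P)\ge0$, defined for all state spaces and all generic $P$, is* approximable *if there are formulas $f_n$ of size $O(\log n)$, for $n=2,4,8,\dots$, with $|f_n-f|\le Ce^{-cn}$ for some $c>0$. A map $u\mapsto z(u)$ is approximable if the indicator $\mathbb 1\{z=z(u)\}$ is.*

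Approximable functions are closed under products, sums over a variable, and division by positive approximable functions. An approximable map can be substituted into an approximable function by summing against its indicator.

We also use *maximization*. Suppose that $f(z,u)$ is approximable, that $\max_zf>0$, and that the set of maximizers is locally constant in $P$. Then the uniform distribution on the maximizers is approximable, through
$$\frac{f_n(z,u)^n}{\sum_{z'}f_n(z',u)^n}.$$
Indeed, the numerators at two maximizers have ratio $1+O(ne^{-cn})$, and all other numerators are exponentially smaller. The power takes $\log_2n$ squarings. Building gadgets through such limits is an idea from the theory of counting constraint satisfaction problems [3].

**Lemma 2.** *At generic $P$, each $\mathcal X_i$ has a total order, with least value $0_i$ and greatest value $1_i$, for which the following are approximable:*

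*(a) the indicators $\mathbb 1\{a=a'\}$ and $\mathbb 1\{a\le a'\}$, the minimum $a\wedge a'$, and the constants $0_i$ and $1_i$;*

*(b) the indicator that a configuration $s$ of $V$ is one of $\mathbf 0=(0_i)_{i\in V}$ and $\mathbf 1=(1_i)_{i\in V}$.*

*Proof.* Let $i,j$ be adjacent and $a,a'\in\mathcal X_i$. The function $b\mapsto p(a,b)/p(a',b)$ on $\mathcal X_j$ is constant if $a=a'$. Otherwise it is injective, by genericity. Let $k(b\mid a,a')$ be the uniform distribution on its maximizers. Then
$$e(a,a'):=\frac1{\sum_bk(b\mid a,a')^2}=\begin{cases}|\mathcal X_j|&a=a',\\1&a\ne a'.\end{cases}$$
Maximizing $e(z,a)e(z,a')$ over $z$ gives the uniform distribution $w(z\mid a,a')$ on $\{a,a'\}$. In particular, $w(z\mid a,a)=\mathbb 1\{z=a\}$.

Take a spanning tree of $\mathcal G$ rooted at the chosen root $r$. Order $\mathcal X_r$ by $o_r(a)=p(a)$. If $j$ is the tree parent of $i$, order $\mathcal X_i$ by
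$$o_i(a)=p(a,1_j)/p(a,0_j).$$
These functions are injective. Going down the tree, we obtain $1_i$ and $0_i$ by maximizing $o_i$ and $1/o_i$. We obtain $a\wedge a'$ by maximizing $w(z\mid a,a')/o_i(z)$. Finally, $a\le a'$ means $a\wedge a'=a$. This proves (a).

For (b), maximize $w(s_r\mid0_r,1_r)\,w(\bar s_r\mid0_r,1_r)/e(s_r,\bar s_r)$ over the pair $(s_r,\bar s_r)$. The result is uniform on $\{(0_r,1_r),(1_r,0_r)\}$. For each vertex $i$ with tree parent $j$, multiply it by
$$k(s_i\mid s_j,\bar s_j)\,k(\bar s_i\mid\bar s_j,s_j).$$
This kernel sends $(1_j,0_j)$ to $(1_i,0_i)$, and $(0_j,1_j)$ to $(0_i,1_i)$. The product is therefore uniform on $\{(\mathbf0,\mathbf1),(\mathbf1,\mathbf0)\}$. Summing over $\bar s$ gives the uniform distribution on $\{\mathbf0,\mathbf1\}$. Dividing this distribution by its sum of squares gives the indicator. ∎

### 3.3 Simulating Addition

An *extended formula* may also use the addition $A+B$ and the terms $1+\mathbb 1\{a=a'\}$. Extended formulas are positive. Our main technical result says that the extra operations can be removed.

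**Lemma 3.** *For every extended formula $A$ of size at most $L$ there is a formula $\tilde A$ of size $O(L)$ with the following property. On each compact set of generic distributions,*
$$|\log(\tilde A/A)|\le16^{-L},$$
*provided that $L$ exceeds a threshold depending only on that set.*

The idea is to use a configuration $s$ as a switch that turns a whole expression into the constant 1. Summing over the two positions of the switch then produces $1+A$.

*Proof.* Since $A+B=A(1+B/A)$, we may assume that every addition has the form $1+A$. Put
$$b(s',s)=\mathbb 1\{s'\in\{\mathbf0,\mathbf1\}\}\,\mathbb 1\{s'\le s\},$$
where order and minimum act coordinatewise. Translate each subformula $A$ into a function $A^s$ with one more argument $s$:

| Subformula | Translation |
|---|---|
| $p(v)$ | $p(v\wedge s)\big/\sum_{v'}\mathbb 1\{v'\le s\}\,p(v')$ |
| $1+\mathbb 1\{a=a'\}$, for $a,a'\in\mathcal X_i$ | $\sum_{s'}b(s',s)\,\mathbb 1\{a\wedge s'_i=a'\wedge s'_i\}$ |
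| $AB$ and $A/B$ | $A^sB^s$ and $A^s/B^s$ |
| $\sum_{a\in\mathcal X_i}A$ | $\sum_a\mathbb 1\{a\le s_i\}\,A^s$ |
| $1+A$ | $\sum_{s'}b(s',s)\,A^{s'}$ |

By induction,
$$A^{\mathbf1}=A,\qquad A^{\mathbf0}=1,\qquad A^s>0\ \text{ for every } s .$$
We recover $A$ as $\sum_s\mathbb 1\{s=\mathbf1\}A^s$.

The translated computation has at most $L'$ steps, where $L\le L'=O(L)$. By Lemma 2, its leaves (the first two rows) are positive approximable functions. Every other step is a product, a quotient, or a weighted sum. The weights of each sum are approximable, take values in $\{0,1\}$, and are not all zero. Leaves and weights come from a fixed finite list.

A step at most doubles the largest absolute logarithm of any value, and adds a constant. Hence all values lie between $\exp(-C2^{L'})$ and $\exp(C2^{L'})$.

Replace every leaf and weight by its approximating formula with $n=4^{L'}$. The result $\tilde A$ is a formula. It has size $O(L)$, because each approximating formula is built only once.

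Each step at most doubles the logarithmic error that it inherits. Replacing the weights of a sum adds an error $O(\exp(-cn+2C2^{L'}))$, which also bounds the error at the leaves. The total error is therefore
$$O\big(2^{L'}\exp(-c4^{L'}+2C2^{L'})\big),$$
and this is at most $16^{-L}$ for large $L$. ∎

## 4 Reweighting and Projection Algorithms

This section gives two constructions. Reweighting applies to every graph. Projection is simpler, but uses only ordinary independences.

A *signed formula* is a difference $A^+-A^-$ of extended formulas, stored as a pair. Signed formulas are closed, at constant cost, under addition, subtraction, multiplication, sums over a variable, and division by an extended formula. The gradient of $p(v)$, evaluated at a configuration $z$, is $\mathbb 1\{z=v\}-p(v)$, which is a signed formula. By the chain rule, so is the gradient of any formula.

> **Algorithm 1: Reweighting** (for connected $\mathcal G$ with at least two vertices)
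>
> **Input:** $F_0$ and $m\ge1$. All steps are symbolic, with $x,y$ as free variables.
>
> 1. Write $\Gamma(z,z')=p(z')\sum_{\ell,u}\nabla N_\ell(u)(z)\,\nabla N_\ell(u)(z')$ as $\Gamma^+-\Gamma^-$. Set $t=\sum_{z,z'}(\Gamma^++\Gamma^-)$.
> 2. Set $\psi_0=\nabla F_0(x,y)$, and $\psi_{k+1}(z)=\psi_k(z)-t^{-1}\sum_{z'}\Gamma(z,z')\psi_k(z')$ for $k<m$.
> 3. Write $\mu_\ell(u)=-t^{-1}\langle\nabla N_\ell(u),\psi_0+\dots+\psi_{m-1}\rangle$ as $\mu_\ell^+-\mu_\ell^-$.
> 4. Set $g_\ell^\pm=8^mF_0\,q_\ell+\mu_\ell^\pm$. Obtain formulas $\tilde g_\ell^\pm$ from Lemma 3, using a size bound $L$ with $m\le L=O(m)$.
> 5. Set $M_\ell^\pm=\sum_u\tilde g_\ell^\pm N_\ell\big/\sum_u\tilde g_\ell^\pm$.
>
> **Return:** $F_m=F_0\prod_\ell(M_\ell^+/M_\ell^-)^{8^m}$.

Step 2 is Landweber's iteration [11]. Steps 4 and 5 turn its real coefficients into a formula. Each $M_\ell^\pm$ equals one by (1), so $F_m$ is derived from the causal effect by the do-calculus and algebra alone.

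**Theorem 1.** *Let $p(y\mid\mathrm{do}(x))$ be identifiable in an acyclic directed mixed graph $\mathcal G$. There are identification formulas $F_m$ of size $O(m)$, depending only on $\mathcal G$, $X$ and $Y$, with the following property. For all finite state spaces, every contrast $\lambda$ and every generic $P$,*
$$0\le\sigma_{F_m}^2-\sigma_*^2\le C\rho^m .$$
*For fixed state spaces and $\lambda$, the constants $C<\infty$ and $\rho<1$ are uniform on compact sets of generic distributions. In particular, $\inf_F\sigma_F^2=\sigma_*^2$ at almost every $P$.*

*Proof.* Assume first that $\mathcal G$ is connected and has at least two vertices, and use Algorithm 1. Each iteration in Step 2 has constant size. The constant $8^m$ and the final power have size $O(m)$. By Lemma 3, $F_m$ is an identification formula of size $O(m)$.

*The iteration converges.* The operator with matrix $\Gamma$ is
$$h\mapsto\sum_{\ell,u}\langle\nabla N_\ell(u),h\rangle\,\nabla N_\ell(u).$$
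It is self-adjoint and positive semidefinite, and its range is $T^\perp$ by Lemma 1. Its eigenvalues are at most its largest absolute row sum, and hence at most $t$. Therefore $\psi_m$ converges geometrically to the projection of $\psi_0$ onto $T$.

The rank of $\Gamma$ is constant on $\mathcal N$ by (F1). Its smallest positive eigenvalue is thus locally bounded away from zero, and the rate is locally uniform. By construction,
$$\psi_m=\psi_0+\sum_{\ell,u}\mu_\ell(u)\nabla N_\ell(u). \tag{5}$$

*The formula follows the iteration.* Step 2 is carried out on pairs as
$$\psi_{k+1}^\pm=\psi_k^\pm+(\Gamma^+\psi_k^\mp+\Gamma^-\psi_k^\pm)/t .$$
By the choice of $t$, the maximum of $\psi_k^++\psi_k^-$ at most doubles in each step. Hence $\mu_\ell^\pm=O(2^m)$.

Since $N_\ell=1$ at $P$, the derivatives of the weights in Step 5 cancel, leaving
$$\nabla M_\ell^\pm=\frac{\sum_u\tilde g_\ell^\pm\,\nabla N_\ell}{\sum_u\tilde g_\ell^\pm}.$$
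So only the values of the simulated weights matter. By Lemma 3, replacing $\tilde g$ by $g$ changes this expression by $O(16^{-m})$. Using (4) and $\sum_uq_\ell=1$, we get
$$8^mF_0\,\nabla M_\ell^\pm=\frac{\sum_u\mu_\ell^\pm\nabla N_\ell}{1+\sum_u\mu_\ell^\pm/(8^mF_0)}+O(2^{-m})=\sum_u\mu_\ell^\pm\nabla N_\ell+O(2^{-m}).$$
The product rule now gives
$$\nabla F_m=\psi_0+\sum_{\ell,u}\mu_\ell(u)\nabla N_\ell(u)+O(2^{-m}). \tag{6}$$
By (5) and (6), $\phi_{F_m}$ converges geometrically to $\phi_*$. Equation (2) gives the claim.

*General graphs.* The models and the causal effect factorize over the connected components of $\mathcal G$. Take the product of the formulas for the components. An isolated vertex contributes its marginal if it lies in $Y$, and 1 otherwise.

The gradient of each factor converges geometrically to an element of its component's tangent space, which is contained in $T$. Hence $\phi_{F_m}$ converges geometrically to an element of $T$. Since $\phi_{F_m}\in\phi_*+T^\perp$, that element is $\phi_*$. ∎

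The same construction reaches the influence function of every regular asymptotically linear estimator.

**Corollary 1.** *If $\mathcal G$ is connected, $P$ is generic and $\lambda\ne0$, then the influence functions of identification formulas are dense in $\phi_*+T^\perp$.*

*Proof.* A graph with one vertex has $T^\perp=\{0\}$, so assume there are at least two. By Lemma 1, every element of $\phi_*+T^\perp$ has the form
$$\phi_{F_0}+\sum_{x,y,\ell,u}\lambda(x,y)\,\mu_\ell(u,x,y)\,\nabla N_\ell(u)$$
for some real arrays $\mu_\ell$.

Formulas sufficiently close to the functions $o_i$ of Lemma 2 separate the values of each vertex at $P$. By interpolation, each $\mu_\ell$ is a polynomial in these formulas at $P$. Approximating its coefficients by rationals gives a signed formula arbitrarily close to $\mu_\ell$. Apply Steps 4 and 5 to these fixed signed formulas, and let $m\to\infty$ in (6). ∎

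We now determine when genericity is needed. For an m-separation of $A$ and $B$ by $C$, define
$$(\mathcal Rp)(v)=p(v)\,\frac{p(v_A,v_C)\,p(v_B,v_C)}{p(v_A,v_B,v_C)\,p(v_C)} .$$
This formula is always a probability distribution, and it equals $p$ on $\mathcal O$.

> **Algorithm 2: Projection**
>
> **Input:** $F_0$ and $m\ge1$.
>
> List the maps $\mathcal R_1,\dots,\mathcal R_J$ of all m-separations of $\mathcal G$.
>
> **Return:** $F_m=F_0\circ(\mathcal R_1\circ\dots\circ\mathcal R_J)^m$.

This is the method of alternating projections [8], whose use for efficient estimation is classical [2]. The subspaces involved are those described in [14].

**Theorem 2.** *(a) If $\mathcal G$ has no Verma constraint, the formulas of Algorithm 2 satisfy the conclusion of Theorem 1 at every $P\in\mathcal N$, uniformly on compact sets. Their variances are nonincreasing in $m$.*

*(b) If $\mathcal G$ has a Verma constraint, there are finite state spaces, a distribution $P\in\mathcal M$, and a contrast with $X=\emptyset$, for which $\inf_F\sigma_F^2>\sigma_*^2$.*

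*Proof of (a).* Write $E_S$ for conditional expectation given $v_S$ under $P$. The derivative of $\mathcal R$ acts on scores as
$$\Pi=I-E_{A\cup B\cup C}+E_{A\cup C}+E_{B\cup C}-E_C .$$
Conditional independence gives $E_{A\cup C}E_{B\cup C}=E_C$, so $\Pi$ is an orthogonal projection. Thus $\phi_{F_m}=(\Pi_J\cdots\Pi_1)^m\phi_{F_0}$, and the variances are nonincreasing. The size of $F_m$ is $O(m)$.

Let $T'\supseteq T$ be the space of mean-zero functions fixed by all the $\Pi_j$. A vector whose norm is preserved by $\Pi_J\cdots\Pi_1$ is fixed by every factor. The product therefore has norm less than one on the orthogonal complement of $T'$. It suffices to prove that $T'=T$, since this norm is then continuous in $P$.

Take $h\in T'$, and put $h_A=E_Ah$ for each ancestral set $A$. If $i\in H(A)$ lies in the district $D$ of $A$, then $D^+\setminus i$ m-separates $i$ from $A\setminus D^+$ [15]. Hence $h_A-h_{A\setminus i}$ is a function of $v_{D^+}$.

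Choose reference values. For each $A$ counted in (F2), require $h_A$ to vanish whenever no vertex of $H(A)$, and every vertex of $A\setminus D_A^+$, takes its reference value. These are $\dim\mathcal O$ linear conditions. We show by induction that they force $h_A=0$ for every ancestral $A$.

By the induction hypothesis, $h_{A\setminus i}=0$ for all $i\in H(A)$. So $h_A$ is a function of $v_{D^+}$, where $D$ is the district of any one such $i$. There are two cases.

* If some $j\in H(A)$ lies outside $D$, then $j\notin D^+$. Hence $h_A=E_{A\setminus j}h_A=0$.
* Otherwise $D=D_A$, and $h_A$ has zero conditional mean over each vertex of $H(A)$. The second induction in Lemma 1 gives $h_A=0$.

Therefore $\dim T'\le\dim\mathcal O=\dim\mathcal N=\dim T$. ∎

*Proof of (b).* We construct a direction along which every formula has an integer derivative, while the efficient estimator does not.

*Step 1: a set of vertices.* Take state spaces with $\mathcal N\ne\mathcal O$. Then $\dim\mathcal N<\dim\mathcal O$. Otherwise the rational identities (1) would hold on an open subset of $\mathcal O$, and so on all of $\mathcal O$ by (F2).

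Expand both dimensions using
$$d(H,S)=\sum_{H\subseteq K\subseteq S}\ \prod_{i\in K}(|\mathcal X_i|-1).$$
Each $K$ occurs at most once in the count for $\mathcal O$, because its set $A$ must be the set $\mathrm{an}(K)$ of ancestors of $K$, including $K$. So some nonempty $K$ occurs in the count for $\mathcal O$ but not in that for $\mathcal N$. It has two properties:

* (K1) $K\subseteq D^+$ for some district $D$ of $\mathrm{an}(K)$.
* (K2) No intrinsic set $S$ satisfies $H(S)\subseteq K\subseteq S^+$.

*Step 2: a distribution.* Each $i\in H(D)\setminus K$ has a directed path to $K$. Stop the path at the first vertex $c_i$ after $i$ that lies in $D^+$. If $c_i$ were in $D$, its predecessor would be in $D^+$ and so would be $i$. But $i$ has no child in $D$. Hence every vertex after $i$ on this path lies outside $D$.

Give every vertex $j$ an independent fair sign $\xi_j$. Give each $i\in H(D)\setminus K$ a second independent fair sign $\zeta_i$. Pass $\zeta_i$ along its path in a separate coordinate, flipping it independently at each edge with probability $(1-r)/2$, where $0<r<1$. Let $\zeta_i'$ be the copy at $c_i$.

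This defines a distribution $P\in\mathcal M$. Set
$$\chi=\prod_{j\in K}\xi_j,\qquad X=\emptyset,\qquad Y=K,\qquad\tau=\mathbb E[\chi].$$
Then $\phi_*$ is the projection of the unit vector $\chi$ onto $T$. Write $\kappa=\sigma_*^2=\langle\phi_*,\chi\rangle$.

*Step 3: integrality.* We claim that, for any formula $E$, the derivative of $\log E$ along $\chi$ is an integer combination of monomials $\prod_{j\in K}\xi(u_j)$. Here $u_j$ is a free variable of $E$ belonging to vertex $j$, and $\xi(u_j)$ is its $\xi$-coordinate.

The claim holds for $p(v)$. Products, quotients and identification of variables preserve it. At $P$, the value of a formula does not depend on any $\xi$-coordinate. A sum over a variable therefore removes the monomials that contain that variable and leaves the others unchanged. This proves the claim.

An identification formula $F(y)$ thus has logarithmic derivative $n\chi$ for some integer $n$. Consequently
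$$\langle\phi_F,\chi\rangle=\sum_y\chi(y)\,p(y)\,n\chi(y)=n. \tag{7}$$

*Step 4: $\kappa<1$.* Suppose that $\chi\in T$. By Step 3, the family constructed in the proof of Lemma 1 has the form $h_R=n_R\chi$. Here $n_V=1$, and $n_R=0$ unless $K\subseteq R^+$.

By (3), $n_R$ is additive over districts, and it is unchanged when a vertex of $H(R)\setminus K$ is deleted. Repeating these two reductions expresses $n_V$ as a sum of terms $n_S$ over intrinsic sets $S$ with $H(S)\subseteq K$. All these terms vanish by (K2), which contradicts $n_V=1$.

*Step 5: $\kappa>0$.* Let $h=\chi\prod_{i\in H(D)\setminus K}\zeta_i\zeta_i'$, which is a mean-zero function of $v_{D^+}$. Put $h_R=h$ if $D\subseteq R$, and $h_R=0$ otherwise. The first equation in (3) holds because $D$ is connected by bidirected edges.

For the second equation, we need only consider $D\subseteq R$ and $j\in H(R)$.

* If $j\notin D$, then $j\notin D^+$, and averaging over $v_j$ leaves $h$ unchanged.
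* If $j\in D$, then $j\in H(D)$, so $h$ is odd in $\xi_j$ or in $\zeta_j$. The kernel $Q_R/Q_{R\setminus j}$ is uniform, so the average is zero.

Lemma 1 gives $h\in T$. Since $\langle h,\chi\rangle$ is a power of $r$, we have $\kappa>0$.

*Step 6: the gap.* By (7), $\langle\phi_F-\phi_*,\chi-\phi_*\rangle=n-\kappa$. Also $\|\chi-\phi_*\|^2=1-\kappa$. The Cauchy–Schwarz inequality and (2) show that every identification formula satisfies
$$\sigma_F^2\ \ge\ \kappa+\frac{\min(\kappa,1-\kappa)^2}{1-\kappa}\ >\ \sigma_*^2. \tag{8}$$
∎

## 5 Example

We compute the gap for the effect of a randomized treatment. Consider the graph
$$X\to A\to Y_1\to Y_2,\qquad A\leftrightarrow Y_2 .$$
Its Verma constraint says that $\sum_ap(a\mid x)\,p(y_2\mid x,a,y_1)$ does not depend on $x$.

Let $X,A,\xi,Y_2$ be independent fair signs. Let $Y_1=(\xi,A')$, where $A'$ is a copy of $A$ flipped independently with probability $(1-r)/2$. The target is
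$$\tau=\tfrac12\big(\mathbb E[\xi Y_2\mid\mathrm{do}(X=1)]-\mathbb E[\xi Y_2\mid\mathrm{do}(X=-1)]\big).$$
The formula $p(y_1,y_2\mid x)$ has influence function $\chi=X\xi Y_2$, with variance 1.

Step 5 above shows that $\chi AA'\in T$. The functional
$$\sum_{x,y_1,y_2}\chi\sum_ap(a\mid x)\,p(y_2\mid x,a,y_1)$$
vanishes on $\mathcal N$, so its gradient lies in $T^\perp$. That gradient is $\chi/\{p(x)\,p(y_1\mid a)\}$, which is a multiple of $\chi(1-rAA')$. Hence
$$\phi_*=r\chi AA',\qquad\sigma_*^2=r^2 .$$

The argument of Step 3 again makes $\langle\phi_F,\chi\rangle$ an integer, so (8) applies with $\kappa=r^2$. At $r^2=1/2$, every identification formula has variance at least 1, while the efficiency bound is $1/2$.

At this distribution no formula improves on the plain conditional probability. At every generic distribution close to it, Theorem 1 gives formulas with variance close to $1/2$.

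## 6 Discussion

The do-calculus is known to find a formula whenever an effect is identifiable. We have shown that, for discrete variables and at almost every positive distribution, its formulas also come arbitrarily close to the best regular estimator. Ordinary independences can be exploited fully at every positive distribution. Verma constraints can be exploited fully at almost every one, and an integrality obstruction rules out more.

This clarifies which part of the selection problem in [12] requires data. Theorem 1 applies to the latent projection onto any set of measured variables that identifies the effect. Among the formulas for that projection, one sequence fixed in advance is optimal in the limit at every generic distribution. What remains to be learned is which variables are worth their cost.

The results have limitations. They concern the infimum of the variance, and we do not claim that a single formula attains it. Definition 1 allows arbitrary products and quotients, so intermediate expressions need not be distributions of the causal model. Algorithm 1 uses very large exponents, and the constant in its size bound grows rapidly with the graph. It establishes what formulas can express and comes with no finite-sample guarantee. Whether Theorem 1 has an analogue for continuous variables remains open, since our switch relies on finitely many distinguishable values.

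## References

[1] R. Bhattacharya, R. Nabi, and I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. *Journal of Machine Learning Research*, 23, 2022.

[2] P. J. Bickel, Y. Ritov, and J. A. Wellner. Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Annals of Statistics*, 19, 1991.

[3] A. A. Bulatov, M. Dyer, L. A. Goldberg, M. Jerrum, and C. McQuillan. The expressibility of functions on the Boolean domain, with applications to counting CSPs. *Journal of the ACM*, 60, 2013.

[4] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

[5] R. J. Evans and T. S. Richardson. Markovian acyclic directed mixed graphs for discrete data. *Annals of Statistics*, 42, 2014.

[6] R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25, 2019.

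[7] F. R. Guo, E. Perković, and A. Rotnitzky. Variable elimination, graph reduction and the efficient g-formula. *Biometrika*, 110, 2023.

[8] I. Halperin. The product of projection operators. *Acta Scientiarum Mathematicarum (Szeged)*, 23, 1962.

[9] L. Henckel, E. Perković, and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society, Series B*, 84, 2022.

[10] Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *Uncertainty in Artificial Intelligence*, 2006.

[11] L. Landweber. An iteration formula for Fredholm integral equations of the first kind. *American Journal of Mathematics*, 73, 1951.

[12] A. Malek and S. Chiappa. Asymptotically best causal effect identification with multi-armed bandits. In *Advances in Neural Information Processing Systems*, 2021.

[13] R. Nabi, A. Guo, and L. Liu. Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602, 2026.

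[14] T. Phung and I. Shpitser. A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439, 2026.

[15] T. S. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.

[16] A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*, 21, 2020.

[17] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *AAAI Conference on Artificial Intelligence*, 2006.

[18] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. In *Uncertainty in Artificial Intelligence*, 2002.

[19] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 2000.

[20] H. Wei. Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939, 2026.
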